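# Sum-Rate Maximization Over Convex and θ-Convex Rate Regions: Global Convergence, Channel-Independent Rates, and Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study weighted sum-rate maximization for $N$ users over a rate region described by a nonlinear spectral radius. Kuroda and Cavalcante proved that a subgradient projection algorithm reaches the global optimum asymptotically if the constraint function is convex. We show that this hypothesis is equivalent to convexity of the SINR region. We then prove their conclusion, for the same algorithm, under the strictly weaker hypothesis that the rate region is convex. Under the weaker hypothesis, a reweighted proportional-fair iteration attains the fraction $N^{-1/k}$ of the optimum after $k$ steps, whatever the channel gains, power budgets, and weights. If only the coordinatewise $\theta$th power of the region is convex, the best iterate attains the fraction $N^{-1/(1+\theta+\cdots+\theta^k)}$. The limiting exponent $1-\theta$ is optimal among algorithms making polynomially many oracle queries. For the affine model of cell-less networks, relative accuracy $\epsilon$ on a convex region costs $\tilde O(N^2/\epsilon+N^{3/2}/\epsilon^{5/2})$ operations, which is nearly linear in the size of the interference matrix.

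## I. Introduction

Choosing transmit powers to maximize a weighted sum of rates is a basic task in wireless resource allocation. The problem is NP-hard [3]. Practice therefore relies on local methods, such as the weighted minimum mean-square error method [4], successive geometric programming [5], [6], and recent refinements [7]. Their standard guarantees concern stationary points only.

In cell-less networks evaluated with the use-and-then-forget (UatF) bound, the problem can have hidden convexity [2]. Kuroda and Cavalcante [1] used this structure to obtain a globally convergent algorithm. Their theorem leaves open how much convexity is needed and how much computation suffices. This study addresses both questions.

### A. The sum-rate maximization problem and the known guarantee

Let $\mathcal N:=\{1,\dots,N\}$, $N\ge2$, be the set of users. Let $f_n$ be the interference function of user $n$, and let $\mathcal P:=\{p\in\mathbb R^N_+\mid \|p\|\le1\}$ for an order-preserving norm $\|\cdot\|$. With $\mathfrak E(r):=(e^{r_n}-1)_{n\in\mathcal N}$, the signal-to-interference-plus-noise ratio (SINR) region and the rate region are

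$$\mathcal S:=\{(p_n/f_n(p))_{n\in\mathcal N}\mid p\in\mathcal P\},\qquad \mathcal R:=\{r\in\mathbb R^N_+\mid \mathfrak E(r)\in\mathcal S\}.$$

Given weights $w\in\mathbb R^N_{++}$, the problem is

$$W^\star:=\max_{r\in\mathcal R}\ w^{\mathsf T}r. \tag{R}$$

We have $\mathcal R=\{r\ge0\mid h(r)\le1\}$, where $h:=\varrho\circ\mathfrak E$ and $\varrho$ is a nonlinear spectral radius function (Sect. II-B). The main theorem of [1] (Theorem III.1 there) assumes that *the function $h$* is convex. It concludes that a hybrid steepest descent (HSD) iteration is asymptotically feasible and optimal. It gives no convergence rate.

### B. Main contributions

Our first objective is to weaken the hypothesis. Proposition III.1 shows that $h$ is convex only if $\mathcal S$ is convex. Theorem III.1 proves every conclusion of [1, Theorem III.1], together with a rate, assuming only that *the set $\mathcal R$* is convex. Example IV.1 shows that this is strictly more general for every $N$.

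Our second objective is a guarantee that is uniform over networks and extends beyond convexity. Call $\mathcal R$ *$\theta$-convex*, for $\theta\in(0,1]$, if $\{(r_n^\theta)_{n\in\mathcal N}\mid r\in\mathcal R\}$ is convex. Theorem III.2 shows that an iteration with no step size, and no knowledge of $\theta$, generates achievable rates with

$$\max_{0\le j\le k}w^{\mathsf T}r_j\ \ge\ N^{-1/(1+\theta+\cdots+\theta^k)}\,W^\star .$$

For convex regions the relative error is at most $(\log N)/k$, and the iterates converge to a solution. Theorem III.3 shows that the limiting factor $N^{-(1-\theta)}$ is optimal, up to logarithmic factors, in the oracle model.

Our third objective is to bound the total cost. Theorem IV.1 gives a nearly linear operation count for the cell-less model of [1].

### C. Relation to existing studies on optimization

*Convex formulations.* Sufficient conditions for convex formulations use nonnegative quasi-inverses [8] or inverse Z-matrices [2], [9]. General results on hidden convexity [10], [11] give rates that depend on Lipschitz constants of the change of variables, and hence on the channel gains. Cutting-plane methods [12] apply to convex regions and are preferable at very high accuracy. However, deterministic methods that see only $\varrho$ and its subgradients need at least $N$ evaluations (Remark IV.1).

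*Subgradient projections.* The HSD theorem [13] used in [1] needs each linearized constraint to be valid on the whole feasible set. The zero-convex framework [14] allows nonconvex functions but keeps this requirement. Our linearizations may cut off feasible points. We show that the resulting error is of second order.

*Multiplicative iterations.* Algorithm 1 applies the condensation idea of [5], [6] to the rates. Convexity of its steps comes from the theory of log-convex interference functions [15]. Its relative-entropy potential goes back to Arimoto [16]; see also [17]. Our contribution is the global bound for Problem (R), including its dependence on $\theta$. The notion of $\theta$-convexity is that of $p$-convexity in lattices [18]. The lower bound uses the standard device of a hidden random subset, as in [19].

*Matrix scaling.* Sect. IV adapts the box-constrained Newton method of [20], [21] to proportional fairness with power constraints.

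## II. Mathematical preliminaries

### A. Notation and definitions

Inequalities, logarithms, exponentials, powers, and the positive part $(\cdot)_+$ act on vectors coordinatewise. The all-ones vector is $\mathbf 1$. We write $d_2(x,C)$ for the Euclidean distance to a set $C$, and $P_C$ for the projection onto a closed convex set $C$.

A set $C\subset\mathbb R^N_+$ is *downward closed* if $0\le x\le y\in C$ implies $x\in C$. A function is *PHOC* if it is positively homogeneous, order-preserving, and continuous. We call $f_n$ *log-convex* if $x\mapsto\log f_n(e^x)$ is convex. Affine interference functions are log-convex.

A vector $g$ is a *regular subgradient* of $h$ at $r\in\mathbb R^N_{++}$ if

$$h(r+d)\ge h(r)+g^{\mathsf T}d+o(\|d\|_2)\qquad(d\to0).$$

For convex $h$, these are the usual subgradients. If $h$ is a maximum of differentiable functions, the gradient of any active function is a regular subgradient. In particular, the vector computed in [1, Algorithm 1] is always a regular subgradient.

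For probability vectors, $\mathrm{KL}(\pi\|\pi'):=\sum_{n:\pi_n>0}\pi_n\log(\pi_n/\pi'_n)\ge0$.

### B. Nonlinear spectral radius functions

The following assumption is the model of [1]. It is in force throughout.

**Assumption II.1.** Each $f_n\colon\mathbb R^N_+\to\mathbb R_{++}$ is continuous and has the form $f_n(p)=\inf_{y\in\mathcal Y_n}(g_{n,y}(p)+u_{n,y})$. The functions $g_{n,y}\colon\mathbb R^N_+\to\mathbb R_+$ are PHOC, and the scalars $u_{n,y}>0$ are bounded away from zero. Moreover, $G_n(p):=\inf_{y\in\mathcal Y_n}(g_{n,y}(p)+u_{n,y}\|p\|)$ is continuous.

With $G:=(G_n)_{n\in\mathcal N}$ and $s\in\mathbb R^N_+$, define

$$\varrho(s):=\sup\{\lambda\ge0\mid(\exists p\in\mathbb R^N_+\setminus\{0\})\ \operatorname{diag}(s)G(p)=\lambda p\}.$$

**Fact II.1** ([2]; see [1, Eq. (2) and Fact II.4]). *The function $\varrho$ is PHOC, it vanishes only at $0$, and $\mathcal S=\{s\ge0\mid\varrho(s)\le1\}$.*

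Hence $\mathcal S$ and $\mathcal R$ are compact and downward closed, and each contains a positive vector.

### C. Algorithmic tools

The next two facts are used only in Sect. IV. The *Laplacian form* of a graph with edge weights $c_{ij}\ge0$ is $E(\xi)=\sum_{\{i,j\}}c_{ij}(\xi_i-\xi_j)^2$.

**Fact II.2** (Spectral sparsification [22]). *Consider a weighted graph with $n$ vertices, $m$ edges, and Laplacian form $E$, and let $\nu\in(0,1/2)$. A randomized algorithm with expected cost $m\,\mathrm{polylog}(n/\nu)$ returns, with probability at least $1-\nu$, a graph with $n\,\mathrm{polylog}(n/\nu)$ edges whose form satisfies $E\le\tilde E\le2E$.*

**Fact II.3** ([23, Theorem 4.4]). *Let a convex function with $L$-Lipschitz gradient have a minimizer $\xi^\star$ over a closed convex set. After $j$ steps from $\xi_0$, the accelerated projected gradient method has objective error at most $2L\|\xi_0-\xi^\star\|_2^2/(j+1)^2$. Each step uses one gradient and one projection.*

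## III. Proposed methods

### A. Convexity of the constraint function and of the rate region

We first identify the instances covered by [1].

**Proposition III.1.** *The following are equivalent: (i) $h$ is convex on $\mathbb R^N_{++}$; (ii) $\varrho$ is convex; (iii) $\mathcal S$ is convex.*

*Proof.* Assume (i). For each $t>0$, the function $r\mapsto h(tr)/t=\varrho(\mathfrak E(tr)/t)$ is convex on $\mathbb R^N_{++}$. It converges pointwise to $\varrho$ as $t\downarrow0$. Together with continuity of $\varrho$, this gives (ii).

Conversely, (ii) implies (i) because $\varrho$ is order-preserving and $\mathfrak E$ has convex coordinates, as noted in [2]. Finally, (ii) and (iii) are equivalent because $\varrho$ is the gauge of $\mathcal S$. ∎

**Remark III.1.** This corrects the statement in [1] that $h$ can be convex while $\varrho$ is not. The proof also applies to the functions $\varrho_{M_l}$ of [1], which are reported to be nonconvex in the scenario of [1, Fig. 2]. Hence [1, Assumption III.3], conjectured there for that scenario, cannot hold in it. The violations produced by the proof lie near the origin, where a sampling test can miss them.

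The rate region is convex more often than the SINR region. It is enough that the SINR region becomes convex after some artificial self-interference is added.

**Proposition III.2.** *Let $c\in[0,1]^N$ and $\hat s_n\ge\max_{s\in\mathcal S}s_n$. Suppose that the SINR region $\mathcal S_c$ of the functions $f_n(p)+c_np_n$ is convex. Then $\mathcal R$ is $\theta$-convex for every $\theta\in(0,1]$ such that*

$$(\forall n\in\mathcal N)\quad 1-\theta\ge\log(1+\hat s_n)\Big(1-\frac{2(1-c_n)}{1+c_n\hat s_n}\Big).$$

*In particular, $\mathcal R$ is convex if $c_n\le1/(2+\hat s_n)$ for every $n$.*

*Proof.* Let $\sigma_n(t):=(e^t-1)/(1+c_n(e^t-1))$, which is strictly increasing. A power vector gives the rates $r$ exactly when it gives the modified SINRs $(\sigma_n(r_n))_n$. Thus

$$\mathcal R=\{r\mid 0\le r\le\log(\mathbf 1+\hat s),\ (\sigma_n(r_n))_n\in\mathcal S_c\}.$$

The set $\mathcal S_c$ is convex, and it is downward closed by Fact II.1. It therefore suffices that $y\mapsto\sigma_n(y^{1/\theta})$ is convex for $t=y^{1/\theta}\in[0,\log(1+\hat s_n)]$. Differentiating twice, this means

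$$1-\theta\ge-\frac{t\sigma_n''(t)}{\sigma_n'(t)}=t\Big(1-\frac{2(1-c_n)}{1+c_n(e^t-1)}\Big).$$

The last factor is nondecreasing in $t$. Hence the inequality holds on the whole interval if it holds at the right endpoint. ∎

### B. Convergence of subgradient projections on every convex rate region

Fix $b>0$, $r_1\in\mathbb R^N_{++}$, and positive step sizes $\mu_k$. Let $\gamma_k:=h(r_k)$, and let $g_k$ be any regular subgradient of $h$ at $r_k$. The iteration of [1] is

$$\hat r_k:=\begin{cases}r_k-(\gamma_k-1)g_k/\|g_k\|_2^2,&\gamma_k>1,\\ r_k,&\gamma_k\le1,\end{cases}\qquad \tilde r_k:=P_{[0,b]^N}(\hat r_k),\qquad r_{k+1}:=\tilde r_k+\mu_kw. \tag{1}$$

Without convexity of $h$, the subgradient inequality is unavailable. Instead, we use homogeneity of $\varrho$ to move $g_k$ to the boundary of $\mathcal R$.

**Lemma III.1.** *Let $\mathcal R$ be convex and $r\in\mathbb R^N_{++}$. Then $h$ has a regular subgradient at $r$. Let $g$ be any such vector, suppose that $\gamma:=h(r)>1$, and put*

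$$\bar s:=\mathfrak E(r)/\gamma,\qquad \bar r:=\log(\mathbf 1+\bar s)\in\mathcal R,\qquad v_n:=e^{-r_n}g_n,\qquad a_n:=(1+\bar s_n)v_n.$$

*Then each of the following holds:*

*(i) $v\ge0$, $v^{\mathsf T}\bar s=1$, $0\le a\le g$, and $\|g-a\|_1=\gamma-1$;*

*(ii) $0\le r-\bar r\le(\log\gamma)\mathbf 1$; and*

*(iii) $a^{\mathsf T}(z-\bar r)\le0$ and $a^{\mathsf T}(r-z)\ge\log\gamma$ for every $z\in\mathcal R$.*

*Proof.* The epigraph of $\Lambda(y):=\log\varrho(e^y)$ is $\{(y,t)\mid\log(\mathbf 1+e^{y-t\mathbf 1})\in\mathcal R\}$. It is convex because $x\mapsto\log(1+e^x)$ is convex and $\mathcal R$ is convex and downward closed. So $\Lambda$ has an affine minorant that is exact at $\log\mathfrak E(r)$. Since $h=\exp\circ\Lambda\circ\log\circ\,\mathfrak E$, we obtain a smooth minorant of $h$ that is exact at $r$. Its gradient is a regular subgradient.

(i) By the chain rule, $v$ is a regular subgradient of $\varrho$ at $\mathfrak E(r)$. Homogeneity then gives

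$$\varrho(\bar s+d)\ge1+v^{\mathsf T}d+o(\|d\|_2). \tag{2}$$

Taking $d\le0$ and using monotonicity gives $v\ge0$. Taking $d=\pm t\bar s$ gives $v^{\mathsf T}\bar s=1$. The other claims follow from $g_n-a_n=(\gamma-1)v_n\bar s_n$.

(ii) Let $\lambda_n:=\bar s_n/(1+\bar s_n)$. Concavity and monotonicity of the logarithm give

$$r_n-\bar r_n=\log(1-\lambda_n+\lambda_n\gamma)\in[\lambda_n\log\gamma,\ \log\gamma].$$

(iii) For $t\in[0,1]$, we have $\varrho(\mathfrak E(\bar r+t(z-\bar r)))\le1$. Letting $t\downarrow0$ in (2) gives $a^{\mathsf T}(z-\bar r)\le0$. Therefore $a^{\mathsf T}(r-z)\ge a^{\mathsf T}(r-\bar r)\ge\sum_na_n\lambda_n\log\gamma=\log\gamma$. ∎

Let $\Omega$ and $W_b$ be the set of maximizers and the maximum of $w^{\mathsf T}r$ over $\mathcal R\cap[0,b]^N$. Since $\mathcal R$ is bounded, $W_b=W^\star$ for large $b$.

**Theorem III.1.** *Let $\mathcal R$ be convex, $\mu_k\to0$, and $\sum_k\mu_k=\infty$. Then each of the following holds for (1):*

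*(i) $r_k\in\mathbb R^N_{++}$ for every $k$, and $d_2(r_k,\mathcal R)\to0$;*

*(ii) $d_2(r_k,\Omega)\to0$, and hence $w^{\mathsf T}r_k\to W_b$; and*

*(iii) the points $\check r_j:=\log(\mathbf 1+\mathfrak E(r_j)/\max\{1,\gamma_j\})$ lie in $\mathcal R$, and there is a constant $C$, independent of $k$, such that*

$$W_b-\max_{j\le k+1}w^{\mathsf T}\check r_j\le C\,\frac{1+\sum_{j\le k}\mu_j^2}{\sum_{j\le k}\mu_j}.$$

*Proof.* (i) By (1), all iterates lie in $(0,B]^N$ for some $B\ge b$. Write $d_k:=d_2(r_k,\mathcal R)$. Consider an index with $\gamma_k>1$, omit the index, and use the notation of Lemma III.1.

Fix $t>0$ with $t\mathbf 1\in\mathcal R$. Since $\bar r\le\bar s$, the lemma gives

$$t\|v\|_1\le a^{\mathsf T}(t\mathbf 1)\le a^{\mathsf T}\bar r\le e^Bv^{\mathsf T}\bar s=e^B.$$

We also have $g\le e^Bv$, $1=v^{\mathsf T}\bar s\le e^B\|g\|_1$, and $\gamma\le h(B\mathbf 1)$. So there is $K\ge1$, independent of the index, with $1/K\le\|g\|_2\le K$ and $\gamma\le K$.

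Because $\mathcal R$ is downward closed, every $x\ge0$ satisfies $P_{\mathcal R}(x)\le x$ and $d_2(x,\mathcal R)=\min_{z\in\mathcal R}\|(x-z)_+\|_2$. For $z:=P_{\mathcal R}(r)$, Lemma III.1 yields

$$\log\gamma\le g^{\mathsf T}(r-z)\le Kd,\qquad d\le\|r-\bar r\|_2\le\sqrt N\log\gamma. \tag{3}$$

Compare $\hat r$ with the shorter step $r':=r-(\log\gamma)g/\|g\|_2^2$. Since $g\ge0$ and $\log\gamma\le\gamma-1$, we have $\hat r\le r'$. Hence $(\tilde r-z)_+\le(r'-z)_+$, and (3) gives

$$d_2(\tilde r,\mathcal R)^2\le\|r'-z\|_2^2\le d^2-\frac{(\log\gamma)^2}{\|g\|_2^2}\le q^2d^2,\qquad q:=\sqrt{1-\frac1{NK^2}}<1.$$

If $\gamma_k\le1$, then $\tilde r_k\in\mathcal R$. In both cases $d_{k+1}\le qd_k+\mu_k\|w\|_2$, so $d_k\to0$. Convexity of the square also gives

$$d_{k+1}^2\le qd_k^2+\mu_k^2\|w\|_2^2/(1-q). \tag{4}$$

(ii) Now let $z\in\Omega$. If $\gamma>1$, Lemma III.1 gives $g^{\mathsf T}(r-z)\ge(g-a)^{\mathsf T}(r-z)\ge-B(\gamma-1)$. By (3), $\gamma-1\le\gamma\log\gamma\le K^2d$. Expanding the square, we obtain

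$$\|\tilde r_k-z\|_2^2\le\|\hat r_k-z\|_2^2\le\|r_k-z\|_2^2+C_1d_k^2,\qquad C_1:=(2B+1)K^6.$$

This also holds if $\gamma_k\le1$. Moreover,

$$\|r_{k+1}-z\|_2^2\le\|\tilde r_k-z\|_2^2-2\mu_k(W_b-w^{\mathsf T}r_{k+1}).$$

Take $z=P_\Omega(r_k)$ and set $V_k:=d_2(r_k,\Omega)^2+C_1d_k^2/(1-q)$. With (4) and $C_2:=C_1\|w\|_2^2/(1-q)^2$, we get

$$V_{k+1}\le V_k-2\mu_k(W_b-w^{\mathsf T}r_{k+1})+C_2\mu_k^2. \tag{5}$$

Fix $\epsilon>0$. We claim that there is $\alpha>0$ such that, for all large $k$, $V_{k+1}>\epsilon$ implies $W_b-w^{\mathsf T}r_{k+1}\ge\alpha$. Otherwise, a subsequence with $V_{k+1}>\epsilon$ converges to a point of value at least $W_b$. By (i) and $\mu_k\to0$, this point lies in $\mathcal R\cap[0,b]^N$, and hence in $\Omega$. Then $V_{k+1}\to0$ along the subsequence, a contradiction.

For large $k$, (5) therefore gives $V_{k+1}\le\max\{\epsilon,V_k-\alpha\mu_k\}$. Since $\sum_k\mu_k=\infty$, we have $V_k\le\epsilon$ for all large $k$.

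(iii) Homogeneity gives $\check r_j\in\mathcal R$. By Lemma III.1(ii) and (3),

$$2\mu_jw^{\mathsf T}(r_{j+1}-\check r_{j+1})\le K\|w\|_1(\mu_j^2+d_{j+1}^2).$$

Summing (4) shows that $\sum_{j\le k}d_{j+1}^2=O(1+\sum_{j\le k}\mu_j^2)$. Summing (5) then gives $\sum_{j\le k}\mu_j(W_b-w^{\mathsf T}\check r_{j+1})=O(1+\sum_{j\le k}\mu_j^2)$, which proves the claim. ∎

### C. An algorithm with a channel-independent convergence guarantee

The constant in Theorem III.1(iii) depends on the network. To remove this dependence, we work with the users' shares of the objective, $\omega(r):=(w_nr_n/w^{\mathsf T}r)_{n\in\mathcal N}$.

> **Algorithm 1** (Reweighted proportional fairness)
>
> **Input:** a tolerance $\eta\in[0,1/2]$. Put $\delta:=\eta^3/(3N)$ and $\pi_0:=\mathbf 1/N$. Let $r_0$ maximize $w^{\mathsf T}r$ among the points of $\mathcal R$ with a single nonzero coordinate.
>
> **For** $k=0,1,\dots$
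>
> 1. Find $r_{k+1}\in\mathcal R$ with $\pi_k^{\mathsf T}\log r_{k+1}\ge\max_{r\in\mathcal R}\pi_k^{\mathsf T}\log r-\delta$.
> 2. Set $\pi_{k+1}:=(1-\eta)\,\omega(r_{k+1})+(\eta/N)\mathbf 1$.

Here $\log0:=-\infty$. The maximum exists by compactness, and all $\pi_k$ and $r_{k+1}$ are positive. With $p=e^x$ and $\pi=\pi_k$, Step 1 is the problem

$$\underset{\|e^x\|\le1}{\text{minimize}}\quad J(x):=-\sum_{n\in\mathcal N}\pi_n\,\chi\big(x_n-\log f_n(e^x)\big),\qquad\chi(y):=\log\log(1+e^y). \tag{6}$$

The function $\chi$ is increasing and concave (see the Appendix). For log-convex $f_n$, Problem (6) is therefore an explicit convex program, whether or not $\mathcal R$ is convex. It involves no spectral radius, and it returns the powers directly.

**Lemma III.2.** *If $\mathcal R$ is $\theta$-convex, then $\sum_n\pi_{k,n}(z_n/r_{k+1,n})^\theta\le e^\eta$ for every $z\in\mathcal R$ and $k\ge0$.*

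*Proof.* Let $r^\circ$ be an exact maximizer in Step 1. Then $(r^\circ)^\theta$ maximizes $\pi_k^{\mathsf T}\log y$ over the convex set $\{r^\theta\mid r\in\mathcal R\}$. The first-order condition is

$$(\forall z\in\mathcal R)\quad\sum_n\pi_{k,n}(z_n/r^\circ_n)^\theta\le1. \tag{7}$$

Let $t_n:=\theta\log(r_{k+1,n}/r_n^\circ)$. Step 1 and (7) with $z=r_{k+1}$ give $\sum_n\pi_{k,n}(e^{t_n}-1-t_n)\le\delta$. Every term is nonnegative. If $\eta=0$, it follows that $t=0$. Otherwise, $\pi_{k,n}\ge\eta/N$ gives

$$e^{t_n}-1-t_n\le\eta^2/3\le e^{-\eta}-1+\eta.$$

In both cases $t_n\ge-\eta$, so the claim follows from (7). ∎

**Theorem III.2.** *Let $\mathcal R$ be $\theta$-convex. Then each of the following holds for Algorithm 1:*

*(i) for every $k\ge0$,*

$$\max_{0\le j\le k}\frac{w^{\mathsf T}r_j}{W^\star}\ \ge\ e^{-3\eta}N^{-1/(1+\theta+\cdots+\theta^k)}\ \ge\ e^{-3\eta}N^{-(1-\theta)-1/(k+1)};$$

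*(ii) if $\eta=0$, then $(w^{\mathsf T}r_k)_{k\ge1}$ is nondecreasing; and*

*(iii) if $\eta=0$ and $\mathcal R$ is convex, then $w^{\mathsf T}r_k\ge N^{-1/k}W^\star$ for every $k\ge1$, and $(r_k)$ converges to a solution of Problem (R).*

*Proof.* (i) Let $z$ solve Problem (R), and put $\pi^\star:=\omega(z)$ and $\Delta_k:=\log(W^\star/w^{\mathsf T}r_k)$. Define $D_0:=\mathrm{KL}(\pi^\star\|\pi_0)$ and $D_k:=\mathrm{KL}(\pi^\star\|\omega(r_k))$ for $k\ge1$. Since $-\log(1-\eta)\le2\eta$, Step 2 gives $\mathrm{KL}(\pi^\star\|\pi_k)\le D_k+2\eta$.

Restrict the sum in Lemma III.2 to the support of $\pi^\star$ and apply Jensen's inequality:

$$\eta\ge\log\sum_{n:\pi^\star_n>0}\pi^\star_n\,\frac{\pi_{k,n}}{\pi^\star_n}\Big(\frac{z_n}{r_{k+1,n}}\Big)^\theta\ge-\mathrm{KL}(\pi^\star\|\pi_k)+\theta\sum_{n:\pi^\star_n>0}\pi_n^\star\log\frac{z_n}{r_{k+1,n}}.$$

We have $z_n/r_{k+1,n}=e^{\Delta_{k+1}}\pi^\star_n/\omega_n(r_{k+1})$, so the last sum equals $D_{k+1}+\Delta_{k+1}$. Thus

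$$\theta\,(D_{k+1}+\Delta_{k+1})\le D_k+3\eta. \tag{8}$$

Since $\mathcal R$ is downward closed, $w_nz_n\le w^{\mathsf T}r_0$ for every $n$. Hence $\pi_n^\star\le e^{-\Delta_0}$ and $D_0\le\log N-\Delta_0$.

Multiply (8) at index $j$ by $\theta^j$ and sum over $j<k$. With $\Sigma:=\sum_{j=0}^k\theta^j$, we obtain

$$\sum_{j=0}^k\theta^j\Delta_j\le\log N+3\eta\Sigma.$$

So $\min_{j\le k}\Delta_j\le(\log N)/\Sigma+3\eta$, which is the first inequality. The second follows from $1/\Sigma-(1-\theta)=\theta^{k+1}/\Sigma\le1/(k+1)$.

(ii) For $k\ge1$, we have $\pi_k=\omega(r_k)$. Jensen's inequality and Step 1 give

$$\log\frac{w^{\mathsf T}r_{k+1}}{w^{\mathsf T}r_k}=\log\sum_n\pi_{k,n}\frac{r_{k+1,n}}{r_{k,n}}\ge\pi_k^{\mathsf T}(\log r_{k+1}-\log r_k)\ge0.$$

(iii) By (ii) and (8) with $\theta=1$, we have $k\Delta_k\le\sum_{j=1}^k\Delta_j\le D_0\le\log N$. In particular, every cluster point of $(r_k)$ solves Problem (R). Choose $z$ in part (i) to be such a point. Then $D_k\to0$ along a subsequence. By (8), $(D_k)$ is nonincreasing, so $D_k\to0$. Pinsker's inequality gives $\omega(r_k)\to\omega(z)$. Since also $w^{\mathsf T}r_k\to W^\star$, we conclude that $r_k\to z$. ∎

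**Remark III.2** (Tightness of the rate). Take $f_n(p)=1+\sum_{l<n}p_l$ and $\|p\|=\|p\|_1/(e-1)$. Then $\mathcal R=\{r\ge0\mid\|r\|_1\le1\}$, and for $\eta=0$ we have $r_{k+1}=\pi_k\propto w^k$. Given $1\le k<N$, let $w=(1,c,\dots,c)$ with $c=(k/(N-1))^{1/k}$. Then $W^\star=1$ and

$$w^{\mathsf T}r_k=\frac{1+(N-1)c^k}{1+(N-1)c^{k-1}}\le\Big(1+\frac1k\Big)c\le\Big(\frac{ek}{N-1}\Big)^{1/k}.$$

So the exponent $1/k$ in Theorem III.2(iii) cannot be reduced.

### D. Optimality of the hypothesis and of the exponent

For Algorithm 1, convexity of $\mathcal R$ is exactly the condition for global convergence from every initialization.

**Proposition III.3.** *Let every $f_n$ be log-convex, let $\eta=0$, and allow $\pi_0$ to be any positive probability vector. Then $w^{\mathsf T}r_k\to W^\star$ for every $w\in\mathbb R^N_{++}$ and every run of Algorithm 1 if and only if $\mathcal R$ is convex.*

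*Proof.* If $\mathcal R$ is convex, then (8) gives $\sum_{k\ge1}\Delta_k\le D_0<\infty$.

Conversely, let $\pi$ be a positive probability vector, and let $r^\pi$ maximize $\pi^{\mathsf T}\log r$ over $\mathcal R$. For $w_n:=\pi_n/r_n^\pi$ and $\pi_0:=\pi$, the constant sequence $r_k=r^\pi$ ($k\ge1$) is a run. Hence $\sum_n\pi_nz_n/r_n^\pi\le1$ for all $z$ in $\mathcal R$, and so for all $z$ in $\operatorname{conv}\mathcal R$. By Jensen's inequality, $\pi^{\mathsf T}\log z\le\pi^{\mathsf T}\log r^\pi$ for such $z$.

The set $\mathcal C:=\{x\mid e^x\in\mathcal R\}$ is closed. It is convex because each log-rate is concave in the log-powers and $\mathcal R$ is downward closed. Suppose that a positive $z\in\operatorname{conv}\mathcal R$ lies outside $\mathcal R$. Then some $\pi\ne0$ satisfies $\pi^{\mathsf T}\log z>\sup_{x\in\mathcal C}\pi^{\mathsf T}x$, and downward closedness forces $\pi\ge0$. Since $\mathcal C$ is bounded above, we may perturb and normalize $\pi$ to a positive probability vector. This contradicts the previous paragraph. Positive points are dense in $\operatorname{conv}\mathcal R$ and $\mathcal R$ is closed, so $\mathcal R$ is convex. ∎

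We next consider arbitrary algorithms. A *query* at $x\in\mathbb R^N_+\setminus\{0\}$ returns the germs of $f_1,\dots,f_N$ and $\varrho$ at $x$. This includes their values, subdifferentials, and all existing derivatives.

**Theorem III.3.** *Let $\theta\in(0,1)$, $N^{1-\theta}\ge16$, $w=\mathbf 1$, and $\|\cdot\|=\|\cdot\|_\infty$. Consider a randomized algorithm that makes at most $Q$ queries and outputs $p\in\mathcal P$. Put $\tau:=4+\log(Q+1)$. There is an instance with log-convex $f_n$ and $\theta$-convex $\mathcal R$ on which, with probability at least $1/2$, the sum rate of $p$ is at most*

$$2\,(2+\tau^{1/\theta})\,N^{-(1-\theta)}\,W^\star.$$

*Proof.* For $T\subset\mathcal N$, define

$$A_T:=\Big\{a\ge0\ \Big|\ \|a\|_{1/(1-\theta)}\le1,\ \sum_{n\in T}a_n\le\tau\Big\},\qquad\phi_T(p):=\max_{a\in A_T}(a^{\mathsf T}p^\theta)^{1/\theta},$$

and set $f_n:=1+\phi_T$ for every $n$. These functions are log-convex and satisfy Assumption II.1. Since $G(p)=(\phi_T(p)+\|p\|_\infty)\mathbf 1$, we have $\varrho(s)=\phi_T(s)+\|s\|_\infty$.

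The function $v\mapsto\varrho(v^{1/\theta})$ is convex and order-preserving on $\mathbb R^N_+$. The scalar function $y\mapsto(e^{y^{1/\theta}}-1)^\theta$ is convex on $\mathbb R_+$, being the $\ell_{1/\theta}$ norm of $(y^j/(j!)^\theta)_{j\ge1}$. Hence $y\mapsto h(y^{1/\theta})$ is convex, and $\mathcal R$ is $\theta$-convex.

If $p$ is the indicator vector of $T$, then $\phi_T(p)\le\tau^{1/\theta}$. Therefore $W^\star\ge|T|/(2+\tau^{1/\theta})$.

By Hölder's inequality, $\phi_\varnothing(x)=\|x\|_1$. For $x\neq0$, the maximum is attained at $a(x):=(x/\|x\|_1)^{1-\theta}$, which is continuous in $x$. So if $\sum_{n\in T}a_n(x)<\tau$, then $\phi_T=\phi_\varnothing$ near $x$.

Now let $T$ contain each user independently with probability $N^{-\theta}$. By Chebyshev's inequality, $|T|\ge N^{1-\theta}/2$ with probability at least $3/4$. For fixed $x\ne0$, we have $a(x)\in[0,1]^N$ and $\|a(x)\|_1\le N^\theta$. Hence

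$$\mathbb E\exp\Big(\sum_{n\in T}a_n(x)\Big)\le\exp\big((e-1)N^{-\theta}\|a(x)\|_1\big)\le e^2.$$

By Markov's inequality, $\phi_T$ and $\phi_\varnothing$ have different germs at $x$ with probability at most $e^{2-\tau}$.

Run the algorithm on the instance $\varnothing$. Its queries and its output are at most $Q+1$ points, all independent of $T$. With probability at least $1-e^{-2}>3/4$, the two instances agree near each of these points that is nonzero. In that case the run on instance $T$ is identical, and its sum rate is at most $\|p\|_1/(1+\|p\|_1)<1$. Both events occur with probability at least $1/2$. Averaging over $T$ gives the required instance. ∎

**Remark III.3.** Algorithm 1 attains the exponent $1-\theta$ with polynomially many queries. Suppose that $\|\cdot\|=\|\cdot\|_\infty$, $\eta>0$, and the $f_n$ are log-convex with $1/\kappa\le f_n\le\kappa$ on $\mathcal P$. The instances above have $\kappa=N+1$. Then $e^{x_n}/(1+\kappa)\le r_n\le\kappa e^{x_n}$. Comparison with $x=0$ places the minimizers of (6) in $[-R',0]^N$, where $R':=2(N/\eta)\log(1+\kappa)$. On this box, $J$ varies by at most $2R'$. The ellipsoid method [12] thus performs Step 1 with $\mathrm{poly}(N,\log(R'/\delta))$ queries.

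## IV. Applications in cell-less networks

### A. System model

For beamformers that do not depend on the powers, the UatF bound leads to [1, Sect. IV-A]

$$f_n(p)=\sum_{l\in\mathcal N}M_{nl}p_l+u_n,\qquad\mathcal P=[0,1]^N, \tag{9}$$

where powers are measured in units of the per-user budget. We allow any $M\in\mathbb R^{N\times N}_+$ and $u\in\mathbb R^N_{++}$.

Let $e_l$ be the $l$th unit vector. For positive $M$, the region $\mathcal S$ is convex if every $M+ue_l^{\mathsf T}$ is an inverse Z-matrix, that is, has an inverse with nonpositive off-diagonal entries [2], [9]. By Proposition III.2, $\mathcal R$ is already convex if this test succeeds for $M+\operatorname{diag}(c)$ in place of $M$. Here we may choose any $0\le c_n\le1/(2+\hat s_n)$, where $\hat s_n=1/(M_{nn}+u_n)$.

**Example IV.1.** Let $M=\mathbf 1\mathbf 1^{\mathsf T}-cI$ and $u=u_0\mathbf 1$, with $c\in(0,1]$ and $u_0>0$. Adding $cp_n$ to $f_n$ gives the convex SINR region $\{s\ge0\mid\|s\|_1+u_0\|s\|_\infty\le1\}$.

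On the convex set where $s_1\ge s_2\ge0$ and all other coordinates vanish, $\mathcal S$ is therefore given by

$$(1+u_0)\frac{s_1}{1+cs_1}+\frac{s_2}{1+cs_2}\le1.$$

The left-hand side is strictly concave. Equality holds at the SINRs of $p=e_1$ and $p=e_1+e_2$, so their midpoint is infeasible. Thus $\mathcal S$ is nonconvex, and the theorem of [1] does not apply.

If $c\le1/4$, then $M$ is positive, and Proposition III.2 with $\hat s_n=4/3$ shows that $\mathcal R$ is convex for all $N$ and $u_0$. If $c=1$ and $u_0>1/(e-1)$, it shows that $\mathcal R$ is $\theta$-convex with $\theta=1-\log(1+1/u_0)$.

### B. A nearly linear-time implementation

Let $\kappa:=\max\{1,\max_n1/u_n,\max_{n,l}M_{nl}/u_n\}$, which bounds all signal-to-noise and interference-to-noise ratios. We count real arithmetic operations, including $\exp$ and $\log$. The notation $\tilde O$ hides fixed powers of $\log(N\kappa/\eta)$.

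The Hessian of $J$ in (6) is governed by a graph. Put

$$y_n:=x_n-\log f_n(e^x),\qquad\alpha_n:=\pi_n\chi'(y_n),\qquad\beta_n:=-\pi_n\chi''(y_n).$$

Let $P_{nl}:=M_{nl}e^{x_l}/f_n(e^x)$ and $P_{n0}:=u_n/f_n(e^x)$, so that $\sum_{l=0}^NP_{nl}=1$. For $v,\zeta\in\mathbb R^N$ and $v_0:=0$, define

$$E_x(v,\zeta):=\sum_{n=1}^N\sum_{l=0}^NP_{nl}\big[\beta_n(v_n-v_l)^2+\alpha_n(\zeta_n-v_l)^2\big],\qquad H_x(v):=\min_\zeta E_x(v,\zeta).$$

This is the Laplacian form of a graph with $2N+1$ vertices and $O(N^2)$ edges, with vertex $0$ held at zero.

**Lemma IV.1.** *Consider (9), and let $\pi$ be a probability vector with $\pi\ge(\eta/N)\mathbf 1$, where $\eta\in(0,1/2]$. Then each of the following holds:*

*(i) every minimizer of (6) lies in $X:=[-R,0]^N$, where $R:=\log(N\kappa(1+\kappa)/\eta)>1$; and*

*(ii) if $\|x'-x\|_\infty\le1/9$, then $\frac14H_x(v)\le v^{\mathsf T}\nabla^2J(x')v\le2H_x(v)$ for every $v$.*

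*Proof.* (i) We have $\partial J/\partial x_n=-\alpha_n+\sum_m\alpha_mP_{mn}$. At a minimizer with $x_n<0$, this derivative vanishes. Since $e^{y_n}\le\kappa$, Lemma A.1 gives

$$\frac{\eta}{N(1+\kappa)}\le\alpha_n=\sum_m\alpha_mP_{mn}\le\kappa e^{x_n}.$$

(ii) Let $\bar v_n:=\sum_{l=0}^NP_{nl}v_l$ and $\mathrm{Var}_n:=\sum_{l=0}^NP_{nl}(v_l-\bar v_n)^2$. Direct computation gives

$$v^{\mathsf T}\nabla^2J(x)v=\sum_n\big[\beta_n(v_n-\bar v_n)^2+\alpha_n\mathrm{Var}_n\big],$$

$$H_x(v)=\sum_n\big[\beta_n(v_n-\bar v_n)^2+(\alpha_n+\beta_n)\mathrm{Var}_n\big].$$

Since $0<\beta_n\le\alpha_n$ by Lemma A.1, the first expression lies between $H_x(v)/2$ and $H_x(v)$.

When $x$ moves to $x'$, each $y_n$ and the logarithm of each nonzero $P_{nl}$ change by at most $2/9$. By Lemma A.1, $\log\alpha_n$ and $\log\beta_n$ change by at most $4/9$. So every edge weight changes by a factor of at most $e^{2/3}<2$. Hence $H_x/2\le H_{x'}\le2H_x$, and the claim follows. ∎

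**Proposition IV.1.** *In the setting of Lemma IV.1, Problem (6) can be solved to additive error $\delta=\eta^3/(3N)$ using $\tilde O(1)$ successful calls to Fact II.2 and $\tilde O(N^2+N/\sqrt\delta)$ further operations.*

*Proof.* Let $x^\circ$ be a minimizer, and write $\Gamma(x):=J(x)-J(x^\circ)$. We start at $x=0$, where $\Gamma\le2R$ because $\|\nabla J\|_1\le2$.

*One step.* At $x\in X$, sparsify $E_x$ to $\tilde E$, and put $\tilde H(v):=\min_\zeta\tilde E(v,\zeta)$. Then $H_x\le\tilde H\le2H_x$. Let $g:=\nabla J(x)$ and $\mathcal B:=\{v\mid\|v\|_\infty\le1/9,\ x+v\in X\}$. For $v\in\mathcal B$, Lemma IV.1(ii) and Taylor's theorem give

$$g^{\mathsf T}v+\tfrac1{16}\tilde H(v)\le J(x+v)-J(x)\le g^{\mathsf T}v+\tilde H(v)=:m(v).$$

The vector $v^\circ:=(x^\circ-x)/(9R)$ lies in $\mathcal B$, and so does $v^\circ/16$. By convexity of $J$,

$$m\Big(\frac{v^\circ}{16}\Big)=\frac1{16}\Big(g^{\mathsf T}v^\circ+\frac1{16}\tilde H(v^\circ)\Big)\le\frac{J(x+v^\circ)-J(x)}{16}\le-\frac{\Gamma(x)}{144R}.$$

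We move to $x+v$, where $v$ minimizes $m$ over $\mathcal B$ up to error $\delta/(288R)$. Then

$$\Gamma(x+v)-\frac\delta2\le\Big(1-\frac1{144R}\Big)\Big(\Gamma(x)-\frac\delta2\Big).$$

Thus $\lceil144R\log(4R/\delta)\rceil=\tilde O(1)$ steps give $\Gamma\le\delta$.

*Cost of a step.* Forming $g$ and $E_x$ costs $O(N^2)$. To find $v$, minimize $g^{\mathsf T}v+\tilde E(v,\zeta)$ over the box of all $\xi=(v,\zeta)\in\mathcal B\times[-1,1]^N$. The bound on $\zeta$ does not change the minimum, since clipping $\zeta$ to $[-1,1]^N$ cannot increase $\tilde E$.

Let $\lambda_i$ be the weighted degree of vertex $i\ne0$ in the sparse graph. It lies between the original degree, which is positive, and twice that degree. Hence

$$\sum_i\lambda_i\le4\sum_n(\alpha_n+\beta_n)\le8,\qquad\tilde E(\xi)\le2\sum_i\lambda_i\xi_i^2.$$

In the variables $\sqrt{\lambda_i}\,\xi_i$, the gradient is $4$-Lipschitz, and the feasible set is a box within distance $\sqrt8$ of the origin. By Fact II.3, the error after $j$ iterations from the origin is at most $64/(j+1)^2$. So $O(\sqrt{R/\delta})$ iterations suffice. Each costs $\tilde O(N)$ because the graph is sparse. ∎

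**Theorem IV.1.** *Consider (9), and let $\epsilon\in(0,1)$. There is a randomized algorithm whose expected number of operations is at most*

$$\Big(\frac{N^2}{\epsilon}+\frac{N^{3/2}}{\epsilon^{5/2}}\Big)\,\mathrm{polylog}\Big(\frac{N\kappa}{\epsilon}\Big)$$

*and which has the following property. If $\mathcal R$ is $\theta$-convex, then with probability at least $1-1/N$ it returns $p\in\mathcal P$ with weighted sum rate at least $(1-\epsilon)N^{-(1-\theta)}W^\star$. The algorithm does not use $\theta$. In particular, it attains $(1-\epsilon)W^\star$ on every convex rate region.*

*Proof.* Run Algorithm 1 with $\eta=\epsilon/6$ for $k=\lceil2(\log N)/\epsilon\rceil$ steps, and return the powers of the best iterate. The point $r_0$ is obtained from the single-user rates $\log(1+1/(M_{nn}+u_n))$. The guarantee follows from Theorem III.2(i), because $e^{-3\eta}N^{-1/(k+1)}\ge e^{-\epsilon}\ge1-\epsilon$.

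By Proposition IV.1 and Fact II.2, each step costs $\tilde O(N^2+N^{3/2}\epsilon^{-3/2})$. Let $S=\tilde O(1/\epsilon)$ be the total number of sparsifications, and take $\nu=1/(2NS)$. We abort if a call returns too many edges or an isolated vertex. By a union bound, all calls succeed with probability at least $1-1/N$. ∎

**Remark IV.1** (Comparison with spectral radius methods). A single iteration of [1, Algorithm 1] computes $N$ Perron roots of $N\times N$ matrices. Moreover, consider any deterministic method that learns only the value and one subgradient of $\varrho$ per evaluation. It needs $N$ evaluations to output an achievable rate vector within a constant factor of $W^\star$.

To see this, take $M=0$, so that $\varrho(s)=\max_nu_ns_n$. At each evaluation, an adversary fixes $u_n=1$ for the not yet fixed user with the largest $s_n$, and answers using fixed users only. After $N-1$ evaluations, some $u_m\in(0,1]$ is still undetermined. The largest rate of user $m$ may then be $\log2$ or arbitrarily large.

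## V. Summary

The convergence theorem of [1] holds on every convex rate region, whereas its original hypothesis covers only convex SINR regions. Reweighted proportional fairness solves the same problems at a rate independent of the channels, and in nearly linear time for the cell-less model. On $\theta$-convex regions, it attains the optimal approximation exponent $1-\theta$ in the oracle model. We have not determined whether this exponent is also optimal for explicitly given affine models, and our test for convexity is only sufficient.

## Appendix: Properties of the log-rate function

**Lemma A.1.** *The function $\chi(y)=\log\log(1+e^y)$ satisfies $1/(1+e^y)\le\chi'(y)\le1$ and $0<-\chi''\le\chi'$. Moreover, $\log\chi'$ and $\log(-\chi'')$ are $2$-Lipschitz.*

*Proof.* Let $t:=\log(1+e^y)$, so that $t'=1-e^{-t}\le t$. Then $\chi'=(1-e^{-t})/t\in[e^{-t},1]$, and

$$\psi:=-\frac{\chi''}{\chi'}=\chi'-e^{-t}=\frac{e^{-t}(e^t-1-t)}{t}\in(0,1).$$

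Since $e^t-1-t\ge t^2/2$,

$$(\log\psi)'=t'\Big(\frac{t}{e^t-1-t}-\frac1t\Big)\in[-1,2].$$

Finally, $(\log\chi')'=-\psi\in(-1,0)$ and $(\log(-\chi''))'=(\log\psi)'-\psi\in[-2,2]$. ∎
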